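# Reducing Stochastic Onsager Dynamics at Finite Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Macroscopic models learned from the generalized stochastic Onsager principle rest on the premise that this principle survives dimension reduction. Chen et al. bound the reduction error by the sum of the worst-case reconstruction error and the temperature. We show that their reduced coefficients must be corrected, and prove the corrected bound in terms of the root-mean-square reconstruction error $\epsilon$. We then remove the restriction to low temperature. For thermal noise, a semiconvex microscopic potential and a regular free energy, an explicit reduced Onsager model has strong error $O(\epsilon)$. With the least-squares decoder and an initial state in local equilibrium, its weak error is $O(\epsilon^2)$. Both orders are optimal. The constants depend neither on the microscopic dimension nor on any upper bound for the Hessian of the microscopic potential, and the dynamics need not be reversible.

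---

A reduced model of a fluctuating system should retain both the dynamics of the observed variables and the thermodynamic structure that makes them interpretable. Chen et al. [1] learn such models in the form of a generalized stochastic Onsager principle (GSOP), together with an encoder $\phi:\mathbb R^D\to\mathbb R^d$ and a decoder $\psi:\mathbb R^d\to\mathbb R^D$, where $d<D$. Their main theorem asserts that if $X$ obeys a GSOP with Lipschitz coefficients, then an explicit $d$-dimensional GSOP $Z$ satisfies

$$|\mathbb Eu(\phi(X_t))-\mathbb Eu(Z_t)|\le C(\epsilon_0+\epsilon_1).\tag{1}$$

Here $\epsilon_1$ is the temperature and $\epsilon_0$ is an almost sure bound on $|X_t-\psi(\phi(X_t))|$. They leave the case of strong noise open.

There are three obstacles. The term $\epsilon_1$ is as large as the whole effect of the noise on smooth observables. The almost sure bound cannot hold when the noise is non-degenerate. Finally, at a fixed temperature it takes stiff forces to hold a system near a manifold, and $C$ grows with their Lipschitz constant.

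In this paper we overcome all three. The main step is a static inequality. If the microscopic Hessian is bounded below and the free energy has a Lipschitz gradient, then the reconstruction error controls, in a weak norm, the fluctuating force along the manifold. This holds however steep the potential is.

Error estimates for reduced diffusions have been studied from several directions. The pull-back formula that we use for the mobility was derived formally, without noise, by Yu et al. [2]; see [3] for related port-Hamiltonian reductions. Hill and Ye [4] obtain weak convergence for dynamics lying on a manifold when learned charts converge in $W^{2,\infty}$. Stiff limits are treated qualitatively in [5, 6], and with rates for linear diffusions and underdamped dynamics in [7, 8]. Closest to our work are the estimates for closure by conditional expectations [9–13]. They use a Poincaré or logarithmic Sobolev inequality on the level sets of $\phi$, together with a coupling constant that involves mixed second derivatives of the potential. We advance on them in two ways. First, no coupling constant appears in our bounds. Second, we need no orthogonality between the encoder and the stiff directions. Without it, conditional expectations can be wrong at order one (see [9] and Example 2).

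## Results

We write $\theta$ for the temperature. The GSOP is

$$dX=-A_1(X)\nabla V_1(X)\,dt+\sqrt\theta\,\Sigma_1(X)\,dB,\qquad A_1=M_1+W_1,\tag{2}$$

where $M_1$ is symmetric positive semi-definite and $W_1$ is antisymmetric. For noise coming from a heat bath we use the *thermal GSOP* adopted by Zhu et al. [14],

$$dX=(-A_1\nabla V_1+\theta\,\nabla\!\cdot\!A_1)(X)\,dt+\sqrt\theta\,\Sigma_1(X)\,dB,\qquad \Sigma_1\Sigma_1^T=2M_1,\tag{3}$$

where $(\nabla\!\cdot\!A_1)_i=\sum_j\partial_j(A_1)_{ij}$. It preserves the Gibbs measure $\mu\propto e^{-V_1/\theta}dx$, and it is a special case of (2) when $A_1$ is constant. With $J$ the Jacobian of the decoder, our reduced coefficients are

$$A=\big(J^TA_1(\psi)^{-1}J\big)^{-1},\qquad P=AJ^TA_1(\psi)^{-1},\qquad \Sigma=P\,\Sigma_1(\psi).\tag{4}$$

Precise hypotheses for the following results are given in Methods.

**Correcting the reduced coefficients.** The model of [1] uses the Jacobian of the encoder in place of $P$, and with that choice (1) is false (Example 1). For the dynamics (2) with Lipschitz coefficients, the GSOP with coefficients (4) and potential $V_1\circ\psi$ has strong error at most $C(\epsilon+\theta)$ (Theorem 1). The reconstruction error $\epsilon$ is now measured in mean square, as it is in training.

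**Removing the small-noise restriction.** For the dynamics (3), we take the free energy as the reduced potential and smooth the decoder over the thermal length. Our main result, Theorem 2, is that the resulting thermal GSOP satisfies

$$\sup_{t\le T}\mathbb E|\phi(X_t)-Z_t|\le C\epsilon\sqrt{1+\mathcal H},$$

where $\mathcal H$ is the entropy of the initial law relative to $\mu$. The constant is uniform over any bounded range of temperatures, and is independent of $D$ and of the stiffness.

**Second-order accuracy.** Suppose that the decoder is the conditional mean and that the unresolved variables start in conditional equilibrium. Under further convexity and smoothness conditions, which still allow arbitrary stiffness, the right side of (1) improves to $C\epsilon^2$ (Theorem 3).

**Optimality.** No autonomous diffusion with uniformly regular coefficients improves either order (Example 2). The lower bound on the Hessian cannot be dropped (Example 3).

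## Discussion

These results show that an Onsager description can capture thermal fluctuations of order one, with a weak error as small as the mean-square reconstruction loss.

Some restrictions remain. Theorems 2 and 3 assume uniformly positive dissipation and global coordinates that extend the encoder. They require the reconstruction error to be small conditionally on each macroscopic state. As in [11], regularity of the reduced model is a hypothesis. The entropy $\mathcal H$ can be of order $1/\theta$ for strongly displaced initial states. It is infinite for a deterministic start, which only Theorem 1 covers. Our estimates also do not contain those of [10–12], which need no semiconvexity and place the supremum over time inside the expectation.

## Methods

### Theoretical results

We first establish the corrected form of (1), then prove the two finite-temperature estimates, and finally show that they are sharp. Throughout, $L\ge1$ and $T>0$ are arbitrary, $0<\theta\le L$ and $\epsilon>0$. We write $|\cdot|$ for Euclidean and operator norms, and $\partial$ for Jacobians. The reduced process starts from $Z_0=\phi(X_0)$ and is driven by the same Brownian motion as $X$.

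Let $J=\partial\psi$. We call the decoder *compatible* if there are matrix fields $P$ and $A$ with

$$PJ=I,\qquad PA_1(\psi)=AJ^T.\tag{5}$$

Then $A=PA_1(\psi)P^T$. Its symmetric part is $M=PM_1(\psi)P^T\succeq0$, and its antisymmetric part is $PW_1(\psi)P^T$. With $\Sigma=P\Sigma_1(\psi)$, the relation $\Sigma_1\Sigma_1^T=2M_1$ implies $\Sigma\Sigma^T=2M$. Formula (4) solves (5) whenever the inverses exist, in particular when $M_1\succ0$ and $J$ is injective.

**Example 1.** In (2), take $A_1=I_2$, $V_1=|x|^2/2$, $\Sigma_1=(1,0)^T$ and $X_0=(1,0)$. Let $\phi(x)=x_1+x_2$ and $\psi(z)=(z,0)$. The second coordinate of $X$ vanishes, so the hypotheses of [1, Theorem 1] hold for every $\epsilon_0>0$. That theorem prescribes $M=\partial\phi\,\partial\phi^T=2$ and $V=z^2/2$. Thus $\mathbb EZ_t=e^{-2t}$ while $\mathbb E\phi(X_t)=e^{-t}$, at every temperature. The proof in [1] replaces $\partial\phi^TJ^T\nabla V_1$ by $\nabla V_1$, which fails here. Formula (4) gives the correct value $A=1$.

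Compatibility cannot be omitted. For constant $A_1$ and linear injective $\psi$, (5) asks for a left inverse of $J$ that vanishes on $A_1(\ker J^T)$. One exists unless some $p\in\ker J^T$ has $0\ne A_1p\in\operatorname{range}J$. In that case $V_1=p\cdot x$ drives a uniform motion along the range of $\psi$, although $V_1\circ\psi=0$.

The almost sure hypothesis of [1] must also be relaxed. If $X_t$ has full support, that hypothesis forces $\psi\circ\phi$ to be within bounded distance of the identity. It is then onto by Brouwer's theorem, which is impossible for Lipschitz $\psi$ and $d<D$.

We will use two tools. The first is the corrected encoder $\hat\phi=\phi+P(\phi)\delta$, where $\delta(x)=x-\psi(\phi(x))$. Since $PJ=I$,

$$\partial\hat\phi\,v=P(\phi)v+\partial P(\phi)[\partial\phi\,v]\,\delta.\tag{6}$$

The second is a standard stability estimate in the norm

$$\|\eta\|_*=\sup_{t\le T}\mathbb E|\eta_t|+\mathbb E\Big(\int_0^T|\eta_t|^2dt\Big)^{1/2}.$$

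**Lemma 1.** *Let $dZ=b(Z)dt+\sigma(Z)dB$ in $\mathbb R^d$, with Lipschitz $b$ and $\sigma$. Let $Y$ be continuous and adapted, with $Y_0=Z_0$, and set*

$$\eta_t=Y_t-Y_0-\int_0^tb(Y)ds-\int_0^t\sigma(Y)dB.$$

*Then $\sup_{t\le T}\mathbb E|Y_t-Z_t|\le C\|\eta\|_*$, where $C$ depends only on $d$, $T$ and the Lipschitz constants.*

*Proof.* The process $\Delta=Y-\eta-Z$ starts at zero, and its drift and noise coefficients are bounded by $C(|\Delta|+|\eta|)$. Stop it when $|\Delta|$ reaches $k$. On an interval $I=[t,t+s]$ with $s\le1$, the Burkholder–Davis–Gundy inequality gives

$$\mathbb E\sup_I|\Delta|\le\mathbb E|\Delta_t|+C\sqrt s\;\mathbb E\sup_I|\Delta|+C\|\eta\|_*.$$

Choose $s$ with $C\sqrt s\le1/2$, iterate over $[0,T]$, and let $k\to\infty$. ∎

**Assumption 1.** The process $X$ solves (2). With $f_1=-A_1\nabla V_1$, the following hold.

1. Microscopic regularity: $f_1$ and $\Sigma_1$ are $L$-Lipschitz, $|\Sigma_1|\le L$, and $\mathbb E|f_1(X_t)|^2\le L^2$ for $t\le T$.
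2. Compatibility: (5) holds with $|P|\le L$. The maps $\phi,\psi,P$ are $C^2$, with first and second derivatives bounded by $L$, and $Pf_1(\psi)$ is $L$-Lipschitz.
3. Reconstruction: $\mathbb E|\delta(X_t)|^2\le\epsilon^2$ for $t\le T$.

With $s_k$ the columns of $\Sigma_1(x)$, define

$$c(z,x)=\tfrac12\sum_k\partial P(z)[\partial\phi(x)s_k]\,\big(2s_k-J(z)\partial\phi(x)s_k\big).$$

**Theorem 1.** *Under Assumption 1, let $V=V_1\circ\psi$ and $dZ=-A(Z)\nabla V(Z)dt+\sqrt\theta\,\Sigma(Z)dB$. Then*

$$\sup_{t\le T}\mathbb E|\phi(X_t)-Z_t|\le C(\epsilon+\theta),\qquad C=C(D,L,T).$$

*If $\theta c(Z,\psi(Z))$ is added to the drift, the bound becomes $C\epsilon$. This added term vanishes when $P$ is constant.*

*Proof.* Let $Y=\phi(X)$. Differentiating (6) gives

$$\partial^2\hat\phi[v,v]=\partial P[\partial\phi\,v](2v-J\partial\phi\,v)+O(|\delta||v|^2).$$

By Itô's formula,

$$d\hat\phi(X)=\big[P(Y)f_1(X)+\theta c(Y,X)+O\big(|\delta|(1+|f_1(X)|)\big)\big]dt+\sqrt\theta\,\big[P(Y)\Sigma_1(X)+O(|\delta|)\big]dB.$$

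The function $c$ is bounded and Lipschitz. Replacing $X$ by $\psi(Y)$ in the leading terms therefore costs $O(|\delta|)$. By (5), $Pf_1(\psi)=-A\nabla V$. Moreover $|\hat\phi-\phi|\le L|\delta|$.

Hence, for the model with the added drift, the Cauchy–Schwarz inequality and the Itô isometry give $\|\eta\|_*\le C\epsilon$ in Lemma 1. Omitting that drift increases $\|\eta\|_*$ by at most $C\theta$. ∎

### Reduction at finite temperature

We now turn to (3). Its generator is

$$\mathcal Lf=\theta\operatorname{div}_\mu(A_1^T\nabla f),\qquad \operatorname{div}_\mu v=\nabla\!\cdot v-\theta^{-1}v\cdot\nabla V_1.$$

We assume that the coefficients are smooth, that $\nabla V_1$ grows at most polynomially, and that the process is non-explosive with invariant probability measure $\mu$. No constant will depend on these qualitative conditions.

We use coordinates $x=(z,y)\in\mathbb R^d\times\mathbb R^{D-d}$ in which $\phi(x)=z$. This includes any nonlinear encoder that extends to a diffeomorphism $\Phi$. Indeed, $\Phi(X)$ again solves (3), with matrix $\partial\Phi\,A_1\partial\Phi^T$ and potential $V_1+\theta\log|\det\partial\Phi|$. All hypotheses are then imposed in the new coordinates.

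Write $\psi(z)=(z,n(z))$ and $r=y-n(z)$. For a parameter $\lambda\in[0,L]$, define

$$G_z(r)=V_1(z,n(z)+r)+\lambda|r|^2,\qquad V(z)=-\theta\log\int e^{-G_z/\theta}dr.$$

Let $\mu_z$ be the probability measure with density $p_z=e^{(V(z)-G_z)/\theta}$. When $\lambda=0$, $V$ is the free energy of $\phi$, and $\mu_z$ is the conditional Gibbs law of $r$. A positive $\lambda$ adds a restraint that compensates for non-convexity in $y$.

**Assumption 2.**

1. Mobility and decoder: $M_1\succeq I/L$, $|A_1|\le L$, and $A_1,\Sigma_1$ are $L$-Lipschitz. The map $n$ is $C^2$, with $|\partial n|,|\partial^2n|\le L$.
2. Semiconvexity: $V_1+\frac L2|z|^2+\frac\lambda2|y|^2$ is convex.
3. Free energy: $V$ is finite and $\nabla V$ is $L$-Lipschitz.
4. Reconstruction: $\int|r|^2d\mu_z\le\epsilon^2$ for every $z$.

Any potential with $\nabla^2V_1\succeq-LI$ satisfies item 2 with $\lambda=L$. From now on, $C$ depends only on $d$, $L$ and $T$.

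Fix an even smooth probability density $\chi$ supported in the unit ball of $\mathbb R^d$, and put

$$\ell=\max(\sqrt\theta,\epsilon),\qquad \tilde n(z)=\int n(z+\ell\zeta)\chi(\zeta)d\zeta,\qquad\tilde\psi(z)=(z,\tilde n(z)).$$

An affine decoder is unchanged by this smoothing. Let $J=\partial\tilde\psi$, and define $A,P,\Sigma$ by (4) with $\tilde\psi$ in place of $\psi$. We have $|A_1^{-1}|\le L$, $v\cdot A_1^{-1}v\ge L^{-3}|v|^2$ and $|J\xi|\ge|\xi|$. Hence $A,P,\Sigma$ and their first derivatives are bounded by $C$. The reduced model is the thermal GSOP

$$dZ=b(Z)dt+\sqrt\theta\,\Sigma(Z)dB,\qquad b=-A\nabla V+\theta\,\nabla\!\cdot\!A.\tag{7}$$

**Theorem 2.** *Let Assumption 2 hold, let $b$ be $L$-Lipschitz, and suppose that $\mathbb E|r(X_t)|^2\le\epsilon^2$ for $t\le T$. Let $\mathcal H$ be the relative entropy of the law of $X_0$ with respect to $\mu$. Then*

$$\sup_{t\le T}\mathbb E|\phi(X_t)-Z_t|\le C(d,L,T)\,\epsilon\sqrt{1+\mathcal H}.$$

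The proof uses three classical facts, valid in every dimension.

- **(F1)** If $f_0,f_\pm\ge0$ are measurable and $f_0(\frac{r+s}2)\ge\sqrt{f_+(r)f_-(s)}$ for all $r,s$, then $\int f_0\ge(\int f_+\int f_-)^{1/2}$. This is the Prékopa–Leindler inequality [15].
- **(F2)** If $\pi$ is a log-concave probability measure with $\int|r|^2d\pi\le\epsilon^2$, then $\operatorname{Var}_\pi g\le C\epsilon^2\int|\nabla g|^2d\pi$ [16] and $\int|r|^4d\pi\le C\epsilon^4$ [17]. Both constants are universal.
- **(F3)** Let $\varrho,p$ be probability densities with finite second moments and entropies, and let $\varrho$ have finite Fisher information. The quadratic optimal transport map $\tau$ from $\varrho$ to $p$ satisfies [18, Section 10.1.1 and Theorem 10.4.6]
$$\int p\log p\ge\int\varrho\log\varrho+\int\nabla\varrho\cdot(\tau(r)-r)\,dr.$$

We first show that the decoder is nearly affine on the scale $\ell$.

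**Lemma 2.** *Under Assumption 2, for all $z$ and all $|\xi|\le\ell$,*

$$|\tilde n(z)-n(z)|\le C\epsilon,\qquad |n(z+\xi)-n(z)-\partial\tilde n(z)\xi|\le C\epsilon.$$

*Proof.* Let $\kappa=\frac12\big(n(z+\xi)+n(z-\xi)\big)-n(z)$, so that $|\kappa|\le L\ell$. We claim that $|\kappa|\le C\epsilon$. This is clear if $\ell=\epsilon$, so suppose that $\ell=\sqrt\theta$.

For $|r_\pm|\le2\epsilon$, the two points $(z\pm\xi,\,n(z\pm\xi)+r_\pm)$ are within $C\ell$ of each other. Their midpoint is $(z,\,n(z)+\kappa+\bar r)$, where $\bar r=(r_++r_-)/2$. Semiconvexity gives

$$G_z(\kappa+\bar r)\le\tfrac12\big(G_{z+\xi}(r_+)+G_{z-\xi}(r_-)\big)+C\theta.$$

Also $V(z)\ge\frac12\big(V(z+\xi)+V(z-\xi)\big)-C\theta$. Therefore

$$p_z(\kappa+\bar r)\ge e^{-C}\sqrt{p_{z+\xi}(r_+)\,p_{z-\xi}(r_-)}.$$

Each of $\mu_{z\pm\xi}$ gives mass at least $3/4$ to $\{|r|\le2\epsilon\}$. By (F1),

$$\mu_z(|r-\kappa|\le2\epsilon)\ge\tfrac34e^{-C}.$$

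Since $\int|r|^2d\mu_z\le\epsilon^2$, the claim follows.

Both $\chi$ and $\nabla^2\chi$ are even, and $\int\nabla^2\chi=0$. So $\tilde n-n$ and $\ell^2\partial^2\tilde n$ are integrals of these second differences against $\chi$ and $\nabla^2\chi$, respectively. Both are thus bounded by $C\epsilon$. Taylor's formula for $\tilde n$ gives the second assertion. ∎

Next we estimate the fluctuating force $q$. Set

$$q=J^T\nabla V_1-\nabla V,\qquad w=(\epsilon^2+|r|^2)^{1/2}.$$

We compare neighbouring level sets by transport. This is a finite-displacement analogue of the local form of Prékopa's theorem due to Ball, Barthe and Naor [19].

**Lemma 3.** *Under Assumption 2, fix $z$ and let $\|\cdot\|$ be the norm of $L^2(\mu_z)$. For every bounded smooth $g(r)$ with bounded gradient,*

$$\Big|\int qg^2d\mu_z\Big|\le C\frac\theta\ell\|\nabla g\|\,\|wg\|+\frac C\epsilon\|wg\|^2.\tag{8}$$

*If $\epsilon^2\le\theta$ and $\int g\,d\mu_z=0$, then also*

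$$\Big|\int qg\,d\mu_z\Big|\le C\sqrt\theta\,\epsilon\,\|\nabla g\|.\tag{9}$$

*Proof.* The function $G_z$ is convex, so (F2) applies to $\mu_z$. Convexity and continuity also give exponential tails, locally uniformly in $z$, so we may differentiate $V$ under the integral. Using $\int\nabla G_z\,d\mu_z=0$, we get

$$\Big|\int q\,d\mu_z\Big|=2\lambda\Big|(\partial\tilde n-\partial n)^T\!\int r\,d\mu_z\Big|\le C\epsilon.\tag{10}$$

*Step 1: a rough bound.* Take $|\xi|=\ell$ and let $\kappa=n(z+\xi)-n(z)-\partial\tilde n(z)\xi$. By Lemma 2, $|\kappa|\le C\epsilon$. The points $x=(z,n(z)+r)$ and $x'=(z+\xi,n(z+\xi)+r')$ satisfy

$$x'-x=J\xi+(0,\,r'+\kappa-r).$$

Their $y$-components differ by at most $L\ell+|r'-r|$. Semiconvexity therefore gives

$$V_1(x')\ge V_1(x)+\xi\cdot J^T\nabla V_1(x)+\nabla_yV_1(x)\cdot(r'+\kappa-r)-C\ell^2-\lambda|r'-r|^2.$$

Add the identity $\lambda|r'|^2=\lambda|r|^2+2\lambda r\cdot(r'-r)+\lambda|r'-r|^2$, and use $V(z+\xi)\le V(z)+\xi\cdot\nabla V(z)+C\ell^2$. We obtain

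$$-\theta\log p_{z+\xi}(r')\ge-\theta\log p_z(r)+\xi\cdot q-\theta\nabla\log p_z(r)\cdot(r'+\kappa-r)-C\ell^2-C\epsilon|r|.$$

Let $g\in C_c^\infty$ with $\|g\|=1$, and let $\tau$ be the optimal map from $\varrho=g^2p_z$ to $p_{z+\xi}$. Put $r'=\tau(r)$, integrate against $\varrho$, and apply (F3). Since $\int\nabla\varrho=0$ and $\nabla\varrho-\varrho\nabla\log p_z=2g\,p_z\nabla g$, the result is

$$\xi\cdot\!\int q\varrho\le-\theta\!\int\!\varrho\log\frac\varrho{p_z}-2\theta\!\int\! g\nabla g\cdot(\tau+\kappa-r)\,d\mu_z+C\ell^2+C\epsilon\!\int\!|r|\varrho.$$

The first term on the right is nonpositive. For the second, $\|g\tau\|^2=\int|r|^2d\mu_{z+\xi}\le\epsilon^2$. Optimizing over the direction of $\xi$ and restoring homogeneity, we find

$$\Big|\int qg^2d\mu_z\Big|\le C\int(\ell+|r|)g^2d\mu_z+C\frac\theta\ell\|\nabla g\|\,\|wg\|.\tag{11}$$

A cutoff extends (11) to all $g$ in the statement. If $\ell=\epsilon$, this proves (8), because $\epsilon+|r|\le2w^2/\epsilon$. It remains to treat the case $\ell=\sqrt\theta\ge\epsilon$.

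*Step 2: proof of (9).* Let $g\neq0$ have mean zero, and put $a=\epsilon\|\nabla g\|$. By (F2), $\|g\|\le Ca$. Let $g_+$ and $g_-$ be the real and imaginary parts of $\sqrt{g+ia}$. Then

$$g=g_+^2-g_-^2,\qquad g_\pm^2\le\sqrt{g^2+a^2},\qquad|\nabla g_\pm|\le\frac{|\nabla g|}{2\sqrt a}.$$

The Cauchy–Schwarz inequality and the fourth moment bound in (F2) give

$$\int(\ell+|r|)g_\pm^2d\mu_z\le C\ell a,\qquad\|wg_\pm\|^2\le C\epsilon^2a.$$

Applying (11) to $g_+$ and $g_-$ bounds $|\int qg\,d\mu_z|$ by $C\ell a+C\sqrt\theta\,\epsilon\|\nabla g\|$. This is (9).

*Step 3: proof of (8).* Write $g=\bar g+g_0$ with $\bar g=\int g\,d\mu_z$, and expand $g^2=\bar g^2+2\bar gg_0+g_0^2$. We have

$$\epsilon|\bar g|\le\epsilon\|g\|\le\|wg\|,\qquad\|wg_0\|\le3\|wg\|,\qquad\|g_0\|^2\le C\epsilon\|\nabla g\|\,\|g\|.$$

Apply (10) to the first term of the expansion, (9) to the second and (11) to the third. Since $\ell=\theta/\ell$ and $|r|\le w^2/\epsilon$, each contribution is bounded by the right side of (8). ∎

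To pass from this static bound to the dynamics, we combine a Feynman–Kac estimate with the entropy inequality, as in [20, 21]. We also use the Gaussian mixing device of [22].

*Proof of Theorem 2.*

*Step 1: the drift residual.* Let $\hat\phi(x)=z+P(z)(x-\tilde\psi(z))$. By Lemma 2, $|x-\tilde\psi(z)|\le Cw$. Equations (5) and (6) then give

$$|\hat\phi-\phi|+|\partial\hat\phi\,\Sigma_1-\Sigma|\le Cw,\qquad\partial\hat\phi\,A_1=AJ^T+\Lambda,\quad|\Lambda|\le Cw.\tag{12}$$

The matrix $AJ^T$ depends only on $z$, and its first $d$ columns form $A$. Applying $\theta\operatorname{div}_\mu$ to each row of $\partial\hat\phi\,A_1$, we obtain

$$\mathcal L\hat\phi-b(z)=-Aq+\theta\operatorname{div}_\mu\Lambda.$$

Let $R$ be any component of this residual. We claim that for $f\in C_c^\infty(\mathbb R^D)$, with norms now taken in $L^2(\mu)$,

$$\Big|\int Rf^2d\mu\Big|\le C\sqrt\theta\,\|\nabla f\|\,\|wf\|+\frac C\epsilon\|wf\|^2.\tag{13}$$

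For the term containing $\Lambda$, integrate by parts and use $\theta\le L$. For the term containing $q$, apply (8) on each level set to $g=fe^{\lambda|r|^2/(2\theta)}$. Then $g^2e^{-G_z/\theta}=f^2e^{-V_1/\theta}$, and

$$\frac\theta\ell|\nabla g|\le\Big(\sqrt\theta\,|\nabla_yf|+\frac\lambda\epsilon w|f|\Big)e^{\lambda|r|^2/(2\theta)}.$$

Multiply (8) by $e^{-V(z)/\theta}$, integrate in $z$, and use the Cauchy–Schwarz inequality. This proves (13).

*Step 2: exponential moments in equilibrium.* By Young's inequality, there is $C_1=C_1(d,L)$ such that, for every $\beta\in\mathbb R$, the function $U_\beta=\beta R-C_1(|\beta|/\epsilon+\beta^2)w^2$ satisfies

$$\int U_\beta f^2d\mu\le\frac\theta L\|\nabla f\|^2\le-\int f\,\mathcal Lf\,d\mu.$$

Hence $\mathcal L+U_\beta$, with Dirichlet conditions on a ball, generates a contraction semigroup in $L^2(\mu)$. Let $\mathbb E_\mu$ denote expectation for the process started from $\mu$. The Feynman–Kac formula and monotone convergence in the radius give

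$$\mathbb E_\mu\exp\int_0^tU_\beta(X_s)\,ds\le1.$$

Define

$$N_t=\int_0^tR(X_s)ds,\qquad S=C_1\int_0^Tw(X_s)^2ds,\qquad\tilde N_t=(|N_t|-S/\epsilon)_+.$$

Using both signs of $\beta$ in the preceding bound, we get $\mathbb E_\mu\exp(\beta\tilde N_t-\beta^2S)\le3$ for all $\beta\ge0$. The same holds trivially for $\beta<0$. Integrate against the probability density $\epsilon\pi^{-1/2}e^{-\epsilon^2\beta^2}$. With $\Xi=\epsilon^2+S$, this yields

$$\mathbb E_\mu\Big[\frac\epsilon{\sqrt\Xi}\exp\frac{\tilde N_t^2}{4\Xi}\Big]\le3.$$

*Step 3: the given initial law.* The path law of $X$ has relative entropy $\mathcal H$ with respect to the stationary path law. So $\mathbb EF\le\mathcal H+\log\mathbb E_\mu e^F$ for every path functional $F$ with integrable negative part. By hypothesis, $\mathbb E\Xi\le C\epsilon^2$. Jensen's inequality therefore gives

$$\mathbb E\frac{\tilde N_t^2}{4\Xi}\le\mathcal H+\log3+\frac12\,\mathbb E\log\frac\Xi{\epsilon^2}\le\mathcal H+C.$$

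As $\Xi$ does not depend on $t$, the Cauchy–Schwarz inequality gives $\|\tilde N\|_*\le C\epsilon\sqrt{1+\mathcal H}$. Since $\mathbb ES/\epsilon\le C\epsilon$, the same bound holds for $N$.

Finally, let $Y=\phi(X)$. By Itô's formula for $\hat\phi(X)$, the defect in Lemma 1 is

$$\eta_t=\Big[(\phi-\hat\phi)(X_s)\Big]_{s=0}^{s=t}+\int_0^t\big(\mathcal L\hat\phi(X)-b(Y)\big)ds+\sqrt\theta\int_0^t\big((\partial\hat\phi\,\Sigma_1)(X)-\Sigma(Y)\big)dB.$$

We have just bounded the middle term. By (12) and the Itô isometry, the other two have $\|\cdot\|_*$-norm at most $C\epsilon$. Lemma 1 completes the proof. ∎

### Second-order weak error

When the reconstruction error has conditional mean zero, the first-order contributions cancel. In the next theorem, the model (7) is built from $\psi$ itself, without smoothing. We write $b^*=-A^T\nabla V+\theta\nabla\!\cdot\!A^T$ for its time-reversed drift.

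**Theorem 3.** *Let Assumption 2 hold with $\lambda=0$ and $\epsilon^2\le\theta$, and suppose that $\int r\,d\mu_z=0$ for all $z$. Assume that $|\partial^2A_1|\le L$, and that the derivatives of $A,b,b^*$ of orders one to four are bounded by $L$. If $X_0$ has law $h(z)\mu(dx)$ and $u,h\in C_b^4(\mathbb R^d)$, then*

$$\sup_{t\le T}|\mathbb Eu(\phi(X_t))-\mathbb Eu(Z_t)|\le C(d,L,T)\,\|u\|_{C^4}\|h\|_{C^4}\,\epsilon^2.$$

*Proof.* We use a duality argument of Aubin–Nitsche type. It is bilinear in $(u,h)$, so we normalize both norms to one. In this proof $J=\partial\psi$, while $q$ keeps its meaning from Lemma 3.

*Step 1: the force.* Let $q_0=J^T\nabla V_1-\nabla V=-\theta\nabla_z\log p_z$. Differentiating $\int p_z=1$ and $\int rp_z=0$ in $z$ shows that $q_0$ is orthogonal in $L^2(\mu_z)$ to all affine functions of $r$.

Given $g\in H^1(\mu_z)$, subtract an affine function to obtain $g_0$ with $\int g_0\,d\mu_z=0$ and $\int\nabla g_0\,d\mu_z=0$. Then $\|\nabla g_0\|\le\|\nabla g\|$. Moreover,

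$$q_0-q=(\partial n-\partial\tilde n)^T\nabla G_z,\qquad\int g_0\nabla G_z\,d\mu_z=\theta\int\nabla g_0\,d\mu_z=0.$$

Inequality (9) extends to $H^1(\mu_z)$ by density, so

$$\Big|\int q_0g\,d\mu_z\Big|=\Big|\int qg_0\,d\mu_z\Big|\le C\sqrt\theta\,\epsilon\,\|\nabla g\|_{L^2(\mu_z)}.\tag{14}$$

*Step 2: approximate solutions.* Norms and inner products are now those of $L^2(\mu)$. Put

$$\mathcal E(f,g)=\theta\int\nabla f\cdot A_1\nabla g\,d\mu,\qquad\|f\|_1=\|f\|+\sqrt\theta\,\|\nabla f\|.$$

The marginal of $\mu$ in $z$ is $\nu\propto e^{-V/\theta}dz$. The reduced generator is $\bar{\mathcal L}=\theta\operatorname{div}_\nu(A^T\nabla\,\cdot\,)$. Its adjoint $\bar{\mathcal L}^*$ in $L^2(\nu)$ is the diffusion generator with drift $b^*$ and the same $M$.

Fix $t\le T$, and let $u_s=e^{(t-s)\bar{\mathcal L}}u$ and $h_s=e^{s\bar{\mathcal L}^*}h$. Since $M\succeq I/C$, its square root has four bounded derivatives. Differentiating the two stochastic flows shows that $u_s$, $h_s$ and their first three spatial derivatives are bounded by $C$. Thus $\partial_s\nabla u_s$ and $\partial_s\nabla h_s$ are $O(1+|\nabla V|)$. They are bounded in $L^2(\nu)$, because integration by parts gives $\int|\nabla V|^2d\nu\le\theta dL$.

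Let $P^*$ be defined as $P$ is, with $A_1^T$ in place of $A_1$. With $\delta=(0,r)$, set

$$\hat u_s=u_s(z)+\nabla u_s(z)\cdot P\delta,\qquad\hat h_s=h_s(z)+\nabla h_s(z)\cdot P^*\delta.$$

As in (6), $\nabla\hat u_s-P^T\nabla u_s$ is linear in $r$, with bounded coefficients depending on $s$ and $z$. The same holds for $\nabla\hat h_s-P^{*T}\nabla h_s$. By (5),

$$A_1^T\nabla\hat u_s=JA^T\nabla u_s+O(|r|),$$

and direct computation gives

$$\theta\operatorname{div}_\mu(JA^T\nabla u_s)=\bar{\mathcal L}u_s-\nabla u_s\cdot Aq_0.$$

Together with (14), these identities show that the residual $\mathcal R_s(f)=\langle\partial_s\hat u_s,f\rangle-\mathcal E(\hat u_s,f)$ satisfies

$$|\mathcal R_s(f)|\le C\epsilon\|f\|_1\qquad\text{for } f\in H^1(\mu).\tag{15}$$

The same argument with $A_1^T$ gives $|\langle\partial_s\hat h_s,f\rangle+\mathcal E(f,\hat h_s)|\le C\epsilon\|f\|_1$.

The density $\rho_s$ of $X_s$ with respect to $\mu$ is the variational solution of $\langle\partial_s\rho_s,f\rangle+\mathcal E(f,\rho_s)=0$ with $\rho_0=h$. Hence $e_s=\rho_s-\hat h_s$ satisfies $\|e_0\|\le C\epsilon$ and

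$$\frac12\frac d{ds}\|e_s\|^2+\frac\theta L\|\nabla e_s\|^2\le C\epsilon\|e_s\|_1.$$

By the Young and Gronwall inequalities,

$$\sup_{s\le t}\|e_s\|^2+\int_0^t\|e_s\|_1^2\,ds\le C\epsilon^2.\tag{16}$$

*Step 3: cancellation.* Expand $\mathcal R_s(\hat h_s)$ in powers of $r$, using $|\partial^2A_1|\le L$. Since $PA_1(\psi)P^{*T}=AJ^TP^{*T}=A$, the term of order zero is

$$\int\big(h_s\,\partial_su_s-\theta\nabla u_s\cdot A\nabla h_s\big)d\nu=\int h_s\,(\partial_s+\bar{\mathcal L})u_s\,d\nu=0.$$

The terms of order one vanish because $\int r\,d\mu_z=0$. Therefore $|\mathcal R_s(\hat h_s)|\le C\epsilon^2$. Combining this with (15) and (16),

$$\langle\hat u_t,\rho_t\rangle-\langle\hat u_0,\rho_0\rangle=\int_0^t\big(\mathcal R_s(\hat h_s)+\mathcal R_s(e_s)\big)ds=O(\epsilon^2).$$

Using the centering of $r$ again, we have $\langle\hat u_0,\rho_0\rangle=\int u_0h\,d\nu=\mathbb Eu(Z_t)$, and

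$$\langle\hat u_t,\rho_t\rangle-\mathbb Eu(\phi(X_t))=\langle\hat u_t-u,\ \rho_t-h_t\rangle=O(\epsilon^2).$$

The theorem follows. ∎

### Optimality

In both examples below, $D=2$, $d=1$, $\theta=1$, $T=2$, $A_1=I$ and $X_0\sim\mu$. We write $z_t=\phi(X_t)$ and let $\epsilon\to0$. In both, $V=z^2/2$ up to a constant, so $\nu$ is the standard Gaussian law.

**Example 2.** Let $V_1=z^2/2+(y-z)^2/(2\epsilon^2)$ and $n(z)=z$. Then $A=1/2$, and Theorems 2 and 3 apply with $L$ independent of $\epsilon$. The Hessian of $V_1$ has eigenvalues

$$\gamma_\pm=\tfrac12\big(1+2\epsilon^{-2}\pm\sqrt{1+4\epsilon^{-4}}\big).$$

The Gaussian process $z_t$ has correlation function

$$\Gamma(t)=(1-p)e^{-\gamma_-t}+pe^{-\gamma_+t},\qquad p=\frac{1-\gamma_-}{\gamma_+-\gamma_-}\sim\frac{\epsilon^2}4,$$

where $p$ is fixed by $\Gamma'(0)=-1$. Thus $\Gamma(t)\to e^{-t/2}$, whereas closure by conditional expectations predicts $e^{-t}$.

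For the strong error, note that $z_{s\epsilon^2}-z_0$ has variance $\epsilon^2(v(s)+o(1))$, where $v(s)=s+\frac12(1-e^{-2s})$. Since $v(4)<4v(1)$,

$$2\,\mathbb E|z_{\epsilon^2}-z_0|-\mathbb E|z_{4\epsilon^2}-z_0|\ge\epsilon/C.$$

Let $Z$ be any autonomous diffusion with $Z_0\sim\nu$ whose coefficients are Lipschitz and bounded at the origin, uniformly in $\epsilon$. Then $\mathbb E|Z_t-Z_0|=a\sqrt t+O(t)$ for some $a$, so the same combination for $Z$ is $O(\epsilon^2)$. Under every coupling, therefore, $\sup_t\mathbb E|z_t-Z_t|\ge\epsilon/C$ for small $\epsilon$.

For the weak error, let $K_tu(z)=\mathbb E[u(z_t)\mid z_0=z]$. This is the Mehler operator with correlation $\Gamma(t)$. It is symmetric in $L^2(\nu)$ and contracts $C_b^4$. Since $\Gamma(2)-\Gamma(1)^2=p(1-p)(e^{-\gamma_-}-e^{-\gamma_+})^2$,

$$\langle\sin,(K_2-K_1^2)\sin\rangle_\nu=e^{-1}\big(\sinh\Gamma(2)-\sinh(\Gamma(1)^2)\big)\ge\epsilon^2/C.$$

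For any Markov semigroup $Q_t$,

$$K_2-K_1^2=(K_2-Q_2)+(Q_1-K_1)Q_1+K_1(Q_1-K_1).$$

The functions $1$, $1+\sin$ and $1+K_1\sin$ are all admissible initial densities. So if $Q_1$ is bounded on $C_b^4$ uniformly in $\epsilon$, then $Q_t$ cannot satisfy the estimate of Theorem 3 with $o(\epsilon^2)$ in place of $\epsilon^2$.

**Example 3.** Let $m(z)=\epsilon\sin(z/\epsilon)$, $V_1=z^2/2+(y-m(z))^2/(2\epsilon^4)$, $n=0$ and $\lambda=0$. Every hypothesis of Theorem 2 except semiconvexity holds uniformly, with reconstruction error at most $\sqrt2\,\epsilon$. The reduced model has $A=1$, so $\mathbb E|Z_t-Z_0|^2=2(1-e^{-t})$.

Take $F=z+m'(y-m)/(1+m'^2)$. Then $\|F-z\|\to0$ and $\nabla F=(1,m')/(1+m'^2)+O(|y-m|/\epsilon)$. Hence

$$\int|\nabla F|^2d\mu\to\frac1{2\pi}\int_0^{2\pi}\frac{ds}{1+\cos^2s}=\frac1{\sqrt2}.$$

Reversibility gives $\mathbb E|F(X_t)-F(X_0)|^2\le2t\int|\nabla F|^2d\mu$. It follows that $\limsup\mathbb E|z_t-z_0|^2\le\sqrt2\,t$, which is strictly less than $2(1-e^{-t})$ at $t=1/2$. Since $z_t$ and $Z_t$ are standard Gaussian, convergence of $z_t-Z_t$ to zero in $L^1$ would imply convergence in $L^2$. The reduction error therefore does not tend to zero.

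## References

1. Chen, X., Soh, B.W., Ooi, Z.-E., Vissol-Gaudin, E., Yu, H., Novoselov, K.S., Hippalgaonkar, K., Li, Q.: Constructing custom thermodynamics using deep learning. arXiv:2308.04119 (2023)
2. Yu, H., Tian, X., E, W., Li, Q.: OnsagerNet: learning stable and interpretable dynamics using a generalized Onsager principle. Phys. Rev. Fluids **6**, 114402 (2021)
3. Glas, S., Mu, H.: Structure-preserving generalized manifold Galerkin reduction for port-Hamiltonian systems. arXiv:2603.08656 (2026)
4. Hill, S., Ye, F.X.-F.: Geometric regularization of autoencoders via observed stochastic dynamics. arXiv:2604.16282 (2026)
5. Katzenberger, G.S.: Solutions of a stochastic differential equation forced onto a manifold by a large drift. Ann. Probab. **19** (1991)
6. Ambrosio, L., Savaré, G., Zambotti, L.: Existence and stability for Fokker–Planck equations with log-concave reference measure. Probab. Theory Relat. Fields **145** (2009)
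7. Hartmann, C., Neureither, L., Sharma, U.: Affine constraints in non-reversible diffusions with degenerate noise. arXiv:2505.00243 (2025)
8. Hartmann, C., Neureither, L., Sharma, U.: Realisation of constraints in underdamped Langevin dynamics. arXiv:2604.02129 (2026)
9. Legoll, F., Lelièvre, T.: Effective dynamics using conditional expectations. Nonlinearity **23** (2010)
10. Legoll, F., Lelièvre, T., Olla, S.: Pathwise estimates for an effective dynamics. Stoch. Process. Appl. **127** (2017)
11. Lelièvre, T., Zhang, W.: Pathwise estimates for effective dynamics: the case of nonlinear vectorial reaction coordinates. Multiscale Model. Simul. **17** (2019)
12. Legoll, F., Lelièvre, T., Sharma, U.: Effective dynamics for non-reversible stochastic differential equations: a quantitative study. Nonlinearity **32** (2019)
13. Hartmann, C., Neureither, L., Sharma, U.: Coarse-graining of non-reversible stochastic differential equations: quantitative results and connections to averaging. arXiv:1911.06081 (2019)
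14. Zhu, A., Soh, B.W., Pavliotis, G.A., Li, Q.: Identifiable learning of dissipative dynamics. arXiv:2510.24160 (2025)
15. Gardner, R.J.: The Brunn–Minkowski inequality. Bull. Amer. Math. Soc. **39** (2002)
16. Bobkov, S.G.: Isoperimetric and analytic inequalities for log-concave probability measures. Ann. Probab. **27** (1999)
17. Borell, C.: Convex measures on locally convex spaces. Ark. Mat. **12** (1974)
18. Ambrosio, L., Gigli, N., Savaré, G.: Gradient Flows in Metric Spaces and in the Space of Probability Measures, 2nd edn. Birkhäuser (2008)
19. Ball, K., Barthe, F., Naor, A.: Entropy jumps in the presence of a spectral gap. Duke Math. J. **119** (2003)
20. Guo, M.Z., Papanicolaou, G.C., Varadhan, S.R.S.: Nonlinear diffusion limit for a system with nearest neighbor interactions. Commun. Math. Phys. **118** (1988)
21. Guillin, A., Léonard, C., Wu, L., Yao, N.: Transportation-information inequalities for Markov processes. Probab. Theory Relat. Fields **144** (2009)
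22. de la Peña, V.H., Klass, M.J., Lai, T.L.: Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. Ann. Probab. **32** (2004)
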